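# A Short Proof of Local Convergence for an Augmented Lagrangian based Semismooth Newton Method in Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained convergence proof for the semismooth Newton method of He, Liu and Wang for bilinear programming problems. Consider a K-K-T solution that satisfies the linear independence constraint qualification and the strong second order sufficient condition. For every positive controlling parameter, and without strict complementarity, once an iterate is close enough to this solution the method takes unit steps and converges to it quadratically. The proof regards each step as a classical Newton step for a polynomial map and uses no semismooth analysis. The original theorem is printed without a closeness hypothesis, and two examples show that it is false in that form.

**MR Subject Classification:** 90C26, 90C30.

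**Keywords:** semismooth Newton method, bilinear programming, augmented Lagrangian, quadratic convergence.

## §1 Introduction

A bilinear program has two groups of variables and is linear in each group when the other is held fixed. Its global solutions are usually sought by cutting planes or by branch and bound (see [1, 12, 18]), whereas Newton-type methods aim at computing a K-K-T solution quickly. This paper concerns the problem

$$
\begin{array}{ll}
\min & F(z)=c_1^Tx+c_2^Ty\\
\text{s.t.} & g_i(z)=b_i+\beta_i^Tx+\gamma_i^Ty+x^TH_iy\le 0,\quad i=1,\dots,p,
\end{array}\tag{1}
$$

where $z=(x,y)\in\Re^n\times\Re^m$.

He, Liu and Wang [8] use the augmented Lagrangian, with controlling parameter $\rho$, to write the K-K-T condition of (1) as an equation $\Phi(Z)=0$. They solve it by a semismooth Newton method with line search. A primal-dual system of this kind is also studied for convex problems in [4]. Theorem 3.1 of [8] assumes the linear independence constraint qualification and the strong second order sufficient condition at a K-K-T solution $\bar Z$. It asserts that, for $\rho$ above a threshold, the iterates converge superlinearly to $\bar Z$ and the stepsize is eventually one.

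That statement needs a correction. It puts no restriction on the starting point, and read literally it is false, even when $\bar Z$ is the only K-K-T solution (Example 4.1). Its proof works with an iterate that is already near $\bar Z$, and the remark preceding it suggests that a local result is intended. We prove the conclusion whenever some iterate lies in a fixed ball around $\bar Z$. Every sequence converging to $\bar Z$ enters this ball, so we obtain the conclusion of [8] for all sequences for which it is true. Moreover, every $\rho>0$ is allowed and the rate is quadratic.

The proof in [8] makes a Hessian positive definite by Debreu's theorem [3], proves nonsingularity by block elimination in several cases, and then follows the semismooth theory of Qi and Sun [15] and Qi [13]. The shortest alternative we know combines three parts of the literature:

- nonsingularity results for other reformulations of the K-K-T condition (see [5, 9, 14]), which must be transferred to $\Phi$;
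- a chain rule showing that $\Phi$ is strongly semismooth, or Newton differentiable of order one;
- an abstract convergence theorem and a comparison of the residual with the error, presented compactly in [7, Section 2.3].

The local result is thus within reach of existing theory, and our contribution is a more direct argument. If $t$ is a generalized slope of $\max\{a,0\}$ at $a$, then $\max\{a,0\}=ta$ exactly. Freezing these slopes turns $\Phi$ into a polynomial map that has the current residual as its value, the chosen generalized Jacobian as its derivative, and $\bar Z$ as a zero. Taylor's formula then replaces the semismooth theory. Nonsingularity follows from one scalar identity, with no threshold and no block elimination.

The idea of viewing a nonsmooth Newton step as a Newton step for a smooth piece is due to Kojima and Shindo [11], which is the closest earlier work in method; see also the Newton maps in [10]. Here the frozen maps depend affinely on the slopes, so they also cover the convex combinations in Clarke's Jacobian. The sign argument in Proposition 3.2 is of a type familiar from complementarity theory (compare [5, 14]), and the final stepsize estimate is the standard one (see [8, 13]).

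Section 2 fixes the notation and the assumptions. Section 3 states the method and contains the whole convergence proof. Section 4 gives the counterexamples, and Section 5 concludes the paper.

## §2 Preliminaries

This section records the three assumptions and the definition of the generalized Jacobian. We use Euclidean norms and the induced operator norms, and $S(\bar Z,\delta)$ is the closed ball with center $\bar Z$ and radius $\delta$. The symbol $[\cdot]_+$ denotes the componentwise positive part.

Let $g=(g_1,\dots,g_p)^T$, $Z=(z,\lambda)\in\Re^{n+m}\times\Re^p$ and $L(z,\lambda)=F(z)+\lambda^Tg(z)$. For a fixed point $\bar Z=(\bar z,\bar\lambda)$, put

$$
W=\nabla^2_{zz}L(\bar z,\bar\lambda),\qquad J=g'(\bar z),\qquad I_0=\{i\mid g_i(\bar z)=0\},\qquad I_1=\{i\mid \bar\lambda_i>0\}.
$$

The assumptions are those of [8].

**(A)** *K-K-T condition:* $\nabla_zL(\bar z,\bar\lambda)=0$, $g(\bar z)\le0$, $\bar\lambda\ge0$ and $\bar\lambda^Tg(\bar z)=0$.

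**(B)** *Linear independence constraint qualification:* the rows of $J$ with indices in $I_0$ are linearly independent.

**(C)** *Strong second order sufficient condition:* $u^TWu>0$ for every $u\ne0$ with $(Ju)_i=0$ for all $i\in I_1$.

Under (A) we have $I_1\subseteq I_0$. Strict complementarity, that is $I_1=I_0$, is not assumed.

**Definition 2.1** (see [2]). For a locally Lipschitz map $\Phi$, the generalized Jacobian $\partial\Phi(Z)$ is the convex hull of all limits $\lim_j\Phi'(Z_j)$, where $Z_j\to Z$ and $\Phi$ is differentiable at each $Z_j$.

## §3 Semismooth Newton method and its convergence

This section recalls the method, establishes two propositions, and deduces the convergence theorem.

Fix any $\rho>0$ and let $s(Z)=\lambda+\rho g(z)$. The augmented Lagrangian of (1) (see [17]) is

$$
L_\rho(Z)=F(z)+\frac1{2\rho}\left(\|[s(Z)]_+\|^2-\|\lambda\|^2\right).
$$

Its gradient in $z$ is $\nabla_zL(z,[s(Z)]_+)$, so the system in [8] is

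$$
\Phi(Z):=\begin{pmatrix}\nabla_zL(z,[s(Z)]_+)\\ \lambda-[s(Z)]_+\end{pmatrix}=0.\tag{2}
$$

The equation $\lambda=[s(Z)]_+$ is equivalent to $\lambda\ge0$, $g(z)\le0$, $\lambda^Tg(z)=0$. Hence the zeros of $\Phi$ are the K-K-T solutions of (1). The merit function is $\theta(Z)=\|\Phi(Z)\|^2$.

**Algorithm 3.1** (see [8]).

*Step 1.* Take $\eta\in(0,1)$, $\bar\zeta\in(0,\frac12)$, a tolerance $\epsilon\in[0,1)$ and a point $Z^0$. Put $k=0$.

*Step 2.* Stop if $\|\Phi(Z^k)\|<\epsilon$. Otherwise pick $V_k\in\partial\Phi(Z^k)$.

*Step 3.* Solve $V_kd^k=-\Phi(Z^k)$.

*Step 4.* Let $\alpha_k$ be the first number $\alpha$ among $1,\eta,\eta^2,\dots$ for which

$$
\theta(Z^k+\alpha d^k)\le(1-2\bar\zeta\alpha)\,\theta(Z^k).\tag{3}
$$

*Step 5.* Put $Z^{k+1}=Z^k+\alpha_kd^k$, increase $k$ by one, and go to Step 2.

As usual, the convergence theorem refers to $\epsilon=0$. A positive tolerance only truncates the sequence.

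Let $\mathcal T(Z)$ be the nonempty compact convex set of matrices $T=\mathrm{diag}(t_1,\dots,t_p)$ such that

$$
t_i=1\ \text{ if } s_i(Z)>0,\qquad t_i\in[0,1]\ \text{ if } s_i(Z)=0,\qquad t_i=0\ \text{ if } s_i(Z)<0.
$$

For any fixed diagonal matrix $T$, define

$$
\Phi_T(Z)=\begin{pmatrix}\nabla_zL(z,Ts(Z))\\ \lambda-Ts(Z)\end{pmatrix}.
$$

This map is polynomial in $Z$ and affine in $T$.

**Proposition 3.1.** *The following hold at every point $Z$.*

(a) *$\Phi(Z)=\Phi_T(Z)$ for all $T\in\mathcal T(Z)$.*

(b) *$\mathcal T(Y)\subseteq\mathcal T(Z)$ for all $Y$ near $Z$.*

(c) *$\partial\Phi(Z)\subseteq\{\Phi_T'(Z)\mid T\in\mathcal T(Z)\}$.*

*Proof.* Part (a) holds because $[s(Z)]_+=Ts(Z)$. Part (b) holds because the nonzero components of $s$ keep their signs near $Z$.

For (c), let $Z_j\to Z$, with $\Phi$ differentiable at each $Z_j$. No $s_i(Z_j)$ is zero, since otherwise the component $\lambda_i-[s_i]_+$ would have one-sided derivatives $1$ and $0$ in $\lambda_i$. Hence $\mathcal T(Z_j)$ has a single element $T_j$, and $\Phi=\Phi_{T_j}$ near $Z_j$ by (a) and (b). For large $j$, the matrix $T_j$ lies in the compact set $\mathcal T(Z)$. Any limit of $\Phi'(Z_j)=\Phi'_{T_j}(Z_j)$ therefore belongs to the right-hand side of (c). That set is convex because $\Phi_T$ is affine in $T$. □

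The next proposition is the only place where (B) and (C) are used.

**Proposition 3.2.** *Under conditions (A)-(C), the matrix $\Phi_T'(\bar Z)$ is nonsingular for every $T\in\mathcal T(\bar Z)$.*

*Proof.* By (A), we have $Ts(\bar Z)=\bar\lambda$, $t_i=1$ for $i\in I_1$, and $t_i=0$ for $i\notin I_0$. The chain rule gives

$$
\Phi_T'(\bar Z)\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}Wu+J^TT(v+\rho Ju)\\ v-T(v+\rho Ju)\end{pmatrix}.
$$

Suppose that this vector is zero, and write $a=Ju$. Then

$$
Wu+J^Tv=0,\qquad (1-t_i)v_i=\rho t_ia_i\quad(i=1,\dots,p).\tag{4}
$$

The second relation yields

$$
v_ia_i=(1-t_i)v_ia_i+t_ia_iv_i=\rho t_ia_i^2+\rho^{-1}(1-t_i)v_i^2\ge0,
$$

so $u^TWu=-v^Ta\le0$. It also yields $a_i=0$ for $i\in I_1$ and $v_i=0$ for $i\notin I_0$. Thus $u=0$ by (C). Then $J^Tv=0$, and $v=0$ by (B). □

We can now prove the main result.

**Theorem 3.1.** *Let conditions (A)-(C) hold and let $\rho>0$ be arbitrary. There are constants $\delta,C>0$ with the following property. If an iterate $Z^{k_0}$ of Algorithm 3.1 lies in $S(\bar Z,\delta)$, then for all $k\ge k_0$ and all choices of $V_k\in\partial\Phi(Z^k)$, the matrix $V_k$ is nonsingular, $\alpha_k=1$, and*

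$$
\|Z^{k+1}-\bar Z\|\le C\|Z^k-\bar Z\|^2\le\tfrac12\|Z^k-\bar Z\|.
$$

*In particular, if $Z^0\in S(\bar Z,\delta)$, or if $\bar Z$ is an accumulation point of $\{Z^k\}$, then $\{Z^k\}$ converges to $\bar Z$ quadratically, hence superlinearly, and the stepsize is eventually one.*

*Proof.* The set $\mathcal T(\bar Z)$ is compact and $\Phi_T(Z)$ is polynomial in $(T,Z)$. By Propositions 3.1(b) and 3.2, there are therefore $r>0$ and $M\ge1$ such that, for all $Z\in S(\bar Z,r)$ and $T\in\mathcal T(\bar Z)$,

$$
\mathcal T(Z)\subseteq\mathcal T(\bar Z),\qquad \|\Phi_T'(Z)^{-1}\|\le M,\qquad\|\Phi_T'(Z)\|\le M,\qquad\|\Phi_T''(Z)\|\le M.
$$

Let $Z\in S(\bar Z,r)$, $e=Z-\bar Z$ and $V\in\partial\Phi(Z)$. By Proposition 3.1, one matrix $T\in\mathcal T(Z)\subseteq\mathcal T(\bar Z)$ satisfies

$$
\Phi_T(Z)=\Phi(Z),\qquad \Phi_T'(Z)=V,\qquad \Phi_T(\bar Z)=\Phi(\bar Z)=0.
$$

So $\|V^{-1}\|\le M$, and Taylor's formula for $\Phi_T$ gives

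$$
\|\Phi(Z)\|\le M\|e\|,\qquad\|Ve-\Phi(Z)\|\le M\|e\|^2.\tag{5}
$$

Set $\kappa=\sqrt{1-2\bar\zeta}$ and $\delta=\min\{r,\kappa/(2M^4)\}$. If $\|e\|\le\delta$, the direction $d=-V^{-1}\Phi(Z)$ satisfies

$$
\|e+d\|=\|V^{-1}(Ve-\Phi(Z))\|\le M^2\|e\|^2\le\tfrac12\|e\|.\tag{6}
$$

Hence $Z+d\in S(\bar Z,\delta)$ and $\|e\|\le2\|d\|\le2M\|\Phi(Z)\|$. The first inequality of (5), applied at $Z+d$, now gives

$$
\|\Phi(Z+d)\|\le M\|e+d\|\le M^3\delta\|e\|\le2M^4\delta\|\Phi(Z)\|\le\kappa\|\Phi(Z)\|.
$$

Squaring gives (3) with $\alpha=1$, so the next iterate is $Z+d$. Induction and (6) prove the theorem with $C=M^2$. □

**Remark.** The form of (1) was used only to ensure that $\Phi_T$ is twice continuously differentiable. The same proof applies to any $F$ and $g$ of class $C^3$.

## §4 Examples

This section shows that the hypothesis $Z^{k_0}\in S(\bar Z,\delta)$ cannot be deleted. The last paragraph of the proof in [8] asserts that Step 4 forces $\theta(Z^k)\to0$, and that (B) makes $\bar Z$ the only zero of $\Phi$. Examples 4.1 and 4.2 refute these two assertions respectively. The stalling seen in the first example is a known kind of difficulty for line searches on nonsmooth equations (see [6, 16] for remedies).

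**Example 4.1.** Take any $\rho>0$ and the values $\eta=0.1$, $\bar\zeta=0.3$ used in [8]. Consider

$$
\min\ x+y\qquad\text{s.t.}\quad 1-xy\le0.\tag{7}
$$

Stationarity reads $\lambda x=\lambda y=1$, so the only K-K-T solution is $\bar Z=(1,1,1)$. The point $(1,1)$ is a local minimizer. Condition (B) holds because $J=(-1,-1)$. Condition (C) holds because $u^TWu=2u_1^2$ for $u=(u_1,-u_1)^T$.

On the line $Z(\lambda)=(-1,-1,\lambda)$ we have

$$
\Phi(Z(\lambda))=(1+[\lambda]_+,\ 1+[\lambda]_+,\ \lambda-[\lambda]_+)^T,
$$

so $\theta\ge2$ on the whole line. For $\lambda>0$, the map $\Phi$ is smooth near $Z(\lambda)$, and

$$
\theta(Z(\lambda))=2(1+\lambda)^2,\qquad
\Phi'(Z(\lambda))=\begin{pmatrix}\rho&\rho-\lambda&1\\ \rho-\lambda&\rho&1\\ -\rho&-\rho&0\end{pmatrix}.
$$

The determinant is $2\rho\lambda\neq0$, and the Newton direction is $(0,0,-1-\lambda)^T$. A step of length $\alpha$ therefore stays on the line and multiplies $1+\lambda$ by $1-\alpha$.

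For $k\ge0$, define

$$
q_k=\prod_{j>k}(1-10^{-j}),\qquad \lambda^k=\frac1{q_k}-1.
$$

Since $1-10^{-k}/9\le q_k<1$, we have $\lambda^k>0$ and $\lambda^k\to0$. Start at $Z^0=Z(\lambda^0)$, where $\lambda^0\approx0.1236$, and suppose inductively that $Z^k=Z(\lambda^k)$. Then $\theta(Z^k)=2/q_k^2$.

- Every trial step $\alpha\ge10^{-k}$ is rejected. Indeed, $q_k^2\ge1-\frac29 10^{-k}>1-0.6\alpha$, so the right-hand side of (3) is less than $2$.
- The step $\alpha=10^{-(k+1)}$ leads to $Z(\lambda^{k+1})$, because $(1-\alpha)/q_k=1/q_{k+1}$. It is accepted, because it multiplies $\theta$ by $(1-\alpha)^2\le1-0.6\alpha$.

Thus every step of Algorithm 3.1 is well defined, and the stopping test is never met for any $\epsilon<1$. Nevertheless,

$$
Z^k\to(-1,-1,0)\ne\bar Z,\qquad \alpha_k=10^{-(k+1)}\to0,\qquad\theta(Z^k)\to2.
$$

**Example 4.2.** Add the constraints $-2-x\le0$ and $-2-y\le0$ to (7). Conditions (A)-(C) now hold both at $(z,\lambda)=(1,1;1,0,0)$ and at $(-2,-2;0,1,1)$. At the second point, (C) is vacuous. By Theorem 3.1, for all admissible $\rho$, $\eta$ and $\bar\zeta$, each of these points attracts a ball of starting points. So for either choice of $\bar Z$, the unrestricted statement fails on an open set of starting points.

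**Remark.** For problem (7), the matrix $W+\rho J^TJ$ has eigenvalues $1$ and $2\rho-1$. The positive definiteness argument of [8] therefore requires $\rho>\frac12$, while Theorem 3.1 applies to every $\rho>0$.

## §5 Conclusions

Near a K-K-T solution, each step of the method of [8] is a Newton step for a member of a compact family of polynomial maps with a common zero. Under the linear independence constraint qualification and the strong second order sufficient condition, this zero is regular for every member of the family. Local quadratic convergence with unit steps then follows from Taylor's formula, for every positive controlling parameter and without strict complementarity. Convergence from an arbitrary starting point does not hold under these assumptions, and it would require further hypotheses or a different globalization.
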